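# Variable selection for additive model via empirical strengths: a second-moment proof of consistency

Claude

*Autonomous unpublished manuscript*

We give a short proof that the Cumulative Ratios of Empirical Strengths Total (CUREST) rule of Yang, Xue, and Yang (2016) consistently selects the significant variables of an additive model, for strongly mixing data and a diverging number of predictors. Spline functions are measured in the Lebesgue norm, in which additive components are orthogonal, and one variance bound controls every random term. No exponential inequality, central limit theorem or B-spline eigenvalue bound is needed. The argument recovers all three theorems of that paper and removes their factors exponential in the dimension, so the number of predictors may grow as a power of the sample size.

**Keywords:** additive model; covariance inequality; polynomial spline; strong mixing; variable selection

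**AMS Subject Classification:** 62G08; 62G20; 62M10

## 1. Introduction

Additive models can be estimated at univariate rates (Stone 1985), and their use in regression and time series raises the question of which components are non-zero. Answers include thresholding (Härdle and Korostelev 1996), spline BIC (Huang and Yang 2004), penalised splines (Huang, Horowitz, and Wei 2010) and comparison of projection norms (Wahl 2014).

Yang, Xue, and Yang (2016), henceforth YXY, introduced CUREST, which requires only one least squares spline fit. Their main result, Theorem 4.2, is its selection consistency under geometric strong mixing. Their proof, the only one we know, rests on seven lemmas. It combines B-spline stability, a norm inequality of Huang (1998) whose constant decays exponentially in the dimension, an exponential inequality of Bosq (1998), a union bound, and a central limit theorem for mixing sequences.

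We replace this machinery by two short lemmas. The first bounds the mean squared error of a vector average in terms of the $\ell_1$ size of one summand, whatever the dimension. The second applies that bound to piecewise Legendre polynomials. The normal equation then controls all component errors at once, and selection consistency follows.

The individual ideas have precedents. Newey (1997) controlled the Gram matrix of a series regression by second moments for independent data. The averaging over signs in our first lemma comes from Rio (2017, Chapter 1), who used it for projection density estimators under strong mixing. Piecewise Legendre bases are standard in sieve estimation; see Barron, Birgé, and Massart (1999). Comparison with Lebesgue measure through a lower bound on the joint density is also well known; see Guo and Zhang (2019, Section 3.1) and Jirak, Meister, and Rohde (2026). Our contribution is to combine these ideas into a complete proof under the hypotheses of YXY. The related series regression theory of Chen and Christensen (2015) uses martingale difference errors and a matrix exponential inequality for $\beta$-mixing regressors, so it does not cover those hypotheses.

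Section 2 sets out the model, and Section 3 gives the assumptions and the estimation rate. Section 4 states the selection theorem, Section 5 treats the choice of threshold, and Section 6 compares the two arguments. The proofs are in the appendix.

## 2. The model

The data $\{(\mathbf X_t,Y_t)\}_{t=1}^n$, with $\mathbf X_t=(X_{t1},\dots,X_{td})\in[0,1]^d$, obey
$$
Y_t=m(\mathbf X_t)+\varepsilon_t,\qquad m(\mathbf x)=m_0+\sum_{l=1}^d m_l(x_l),\qquad \mathsf E\,m_l(X_{tl})=0. \tag{1}
$$
The dimension $d=d_n$ may diverge. The significant variables are indexed by $S_0=\{l:m_l\not\equiv0\}$, and $d_0=|S_0|$.

Write $\mathsf E_n$ for the average over $t=1,\dots,n$, so that $\mathsf E_n(\varepsilon h)=n^{-1}\sum_t\varepsilon_th(\mathbf X_t)$, for example. With $f$ the density of $\mathbf X_t$, put
$$
\|h\|_2^2=\int h^2f,\qquad \|h\|_{2,n}^2=\mathsf E_nh^2,\qquad \|h\|_*^2=\|h\|_2^2+\|h\|_{2,n}^2,\qquad \|h\|_L^2=\int h^2,
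$$
where the integrals are Lebesgue integrals over $[0,1]^d$. A function of $x_l$ alone is also regarded as a function on the cube.

## 3. Additive spline estimation

Fix an integer $p\ge2$. For each $l$, divide $[0,1]$ into $N+1$ intervals by $N=N_n$ non-random interior knots. Let $\mathbb G_l$ be the space of $C^{p-2}$ functions of $x_l$ that are polynomials of degree less than $p$ on each interval, and let $\mathbb G=\mathbb G_1+\dots+\mathbb G_d$. The estimator is any measurable choice of
$$
\hat m\in\arg\min_{g\in\mathbb G}\mathsf E_n(Y-g)^2,\qquad \hat m=\hat m_0+\sum_{l=1}^d\hat m_l,\quad \hat m_l\in\mathbb G_l,\quad \mathsf E_n\hat m_l=0. \tag{2}
$$
This is the estimator of YXY, since centring the components does not change $\mathbb G$.

The constants in the following assumptions do not depend on $n$.

**(A1)** The process $\{(\mathbf X_t,Y_t)\}_{t\in\mathbb Z}$ is strictly stationary, and $\alpha(j)\le c_1\rho^j$ for some $\rho\in(0,1)$. Here $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times $t\le0$ and $B$ determined by times $t\ge j$.

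**(A2)** $\mathsf E(\varepsilon_t\mid\mathbf X_t)=0$ and $\mathsf E(|\varepsilon_t|^{\gamma}\mid\mathbf X_t)\le c_0$ for some $\gamma>2$.

**(A3)** $M_1^{-1}\le f\le M_2$ on $[0,1]^d$, where $M_1,M_2>1$.

**(A4)** Each $m_l^{(p-1)}$ exists and is Lipschitz with constant $K$.

**(A5)** For each $l$, the longest knot interval is at most $c_2$ times the shortest.

**(A6′)** $N\to\infty$ and $d^2N^2/n\to0$.

*Remark 3.1* Assumptions (A1)–(A5) are those of YXY. Let $\kappa=\{1-(1-M_1^{-1}M_2^{-2})^{1/2}\}/2$, their $\varepsilon_1$. Their sixth assumption is
$$
N\to\infty,\qquad d\to\infty,\qquad \frac{d^3N^3\log^2n}{n\kappa^{2d}}\to0,\qquad \frac{d}{\kappa^dN^p}\to0. \tag{A6}
$$
Since $0<\kappa<1/2$, it implies (A6′).

**Theorem 3.1** *Assume* (A1)–(A5) *and* (A6′), *and put $v_n^2=d_0^2N^{-2p}+dN/n$, where $d_0\le d$ may vary with $n$. Then*
$$
\|\hat m-m\|_*^2+\sum_{l=1}^d\|\hat m_l-m_l+\mathsf E_nm_l\|_*^2=\mathcal O_P(v_n^2). \tag{3}
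$$
*Moreover, $\|\hat m_l-m_l\|_*^2=\mathcal O_P(v_n^2)$ for each component $m_l$ that is fixed, or merely bounded uniformly in $n$.*

*Remark 3.2* The rates of YXY are expressed through $u_n^2=\kappa^{-d}(d^2N^{-2p}+dN/n)$. Because
$$
v_n^2\le d^2N^{-2p}+dN/n\le u_n^2\le\kappa^{-d}u_n^2, \tag{4}
$$
Theorem 3.1 contains both assertions of their Theorem 3.1.

## 4. Selection of significant variables

Variable $l$ has strength $\lambda_l=\|m_l\|_2^2$ and empirical strength $\hat\lambda_l=\|\hat m_l\|_{2,n}^2$. Rank the variables so that $\hat\lambda_{q_1}\ge\dots\ge\hat\lambda_{q_d}$. Given a threshold $a_n>0$, the CUREST rule is
$$
\hat r_j=\frac{\hat\lambda_{q_j}}{\hat\lambda_{q_1}+\dots+\hat\lambda_{q_j}},\qquad \hat d_0=\max\{j:\hat r_j>a_n\},\qquad \hat S=\{q_1,\dots,q_{\hat d_0}\},
$$
with $0/0=0$ and $\max\emptyset=0$.

Throughout this section, $d_0\ge1$ is fixed and $\max_l\|m_l\|_\infty$ is bounded in $n$. This includes the setting of YXY, in which the non-zero components are fixed continuous functions. The condition $d_0\ge1$ is tacit there and cannot be dropped, since $\hat r_1=1$ unless all empirical strengths vanish.

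**Theorem 4.1** *Under* (A1)–(A5) *and* (A6′),
$$
\max_{l\in S_0}|\hat\lambda_l-\lambda_l|=\mathcal O_P(v_n),\qquad \sum_{l\notin S_0}\hat\lambda_l=\mathcal O_P(v_n^2).
$$

The redundant variables thus have total empirical strength of order at most $v_n^2$. This determines how small the threshold may be in the main theorem.

**Theorem 4.2** *Assume* (A1)–(A5), (A6′) *and*

**(A7)** $\min_{l\in S_0}\lambda_l\ge c_3>0$;

**(A8′)** $a_n\to0$ *and* $v_n^2/a_n\to0$.

*Then $P(\hat S=S_0)\to1$.*

*Remark 4.1* Assumption (A8) of YXY is that $a_n\to0$ and $\kappa^{-d}u_n^2/a_n\to0$, which implies (A8′) by (4). Hence Theorems 4.1 and 4.2 contain their theorems of the same numbers. While (A6) forces $d=\mathcal O(\log n)$, Theorem 4.2 admits any $d=o(n^{1/2})$, on taking $N\to\infty$ slowly enough and $a_n=v_n$.

## 5. Implementation

YXY use the threshold $a_n=n^{0.1-2p/(2p+1)}(\log n)^{3/2}$ and justify it for $d=o(\log n)$. It remains valid for $d=\mathcal O(n^{0.1})$ when $N\asymp n^{1/(2p+1)}$, because then
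$$
d^2N^2/n=\mathcal O(n^{-0.4}),\qquad v_n^2/a_n=\mathcal O\{(\log n)^{-3/2}\}.
$$
Like the original theorem, Theorem 4.2 concerns the threshold rule itself. It does not address the additional BIC tuning in their numerical work.

## 6. Discussion

Two choices shorten the proof. First, Lebesgue orthogonality turns the passage from an additive function to its components into an identity, Equation (6) below. This replaces both B-spline stability and the inequality responsible for $\kappa^{-d}$.

Second, Lemma A.1 treats a whole block of basis functions at once. Applying the covariance inequality to each basis function separately would multiply the variance term $dN/n$ by $N^{1-2/\gamma}$, which (A8) need not absorb. Averaging over signs avoids that loss.

The lemma also avoids conditioning on the design. Section A.2 of YXY discards the terms $\mathsf E(\varepsilon_t\varepsilon_{t'}\mid\mathbf X_1,\dots,\mathbf X_n)$ for $t\ne t'$. These need not vanish in an autoregression, where later predictors reveal earlier errors. Our proof has no such step.

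The uniform density bounds (A3), inherited from YXY, remain restrictive in high dimension. On the other hand, the proof uses (A1) and (A2) only through stationarity, $\mathsf E(\varepsilon_t\mid\mathbf X_t)=0$, and bounds on $\mathsf E|\varepsilon_t|^\gamma$ and $\sum_j\alpha(j)^{1-2/\gamma}$. Sufficiently fast polynomial mixing is therefore enough.

## References

Barron, A., Birgé, L., and Massart, P. (1999), 'Risk Bounds for Model Selection via Penalization', *Probability Theory and Related Fields*, 113, 301–413.

Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes*, New York: Springer.

Chen, X., and Christensen, T.M. (2015), 'Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions', *Journal of Econometrics*, 188, 447–465.

Davydov, Yu.A. (1968), 'Convergence of Distributions Generated by Stationary Stochastic Processes', *Theory of Probability and Its Applications*, 13, 691–696.

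de Boor, C. (2001), *A Practical Guide to Splines*, New York: Springer.

Guo, Z., and Zhang, C.-H. (2019), 'Extreme Eigenvalues of Nonlinear Correlation Matrices with Applications to Additive Models', arXiv:1904.12897.

Härdle, W., and Korostelev, A. (1996), 'Search for Significant Variables in Nonparametric Additive Regression', *Biometrika*, 83, 541–549.

Huang, J., Horowitz, J.L., and Wei, F. (2010), 'Variable Selection in Nonparametric Additive Models', *Annals of Statistics*, 38, 2282–2313.

Huang, J.Z. (1998), 'Functional ANOVA Models for Generalized Regression', *Journal of Multivariate Analysis*, 67, 49–71.

Huang, J.Z., and Yang, L. (2004), 'Identification of Non-linear Additive Autoregressive Models', *Journal of the Royal Statistical Society Series B*, 66, 463–477.

Jirak, M., Meister, A., and Rohde, A. (2026), 'Asymptotic Equivalence for Nonparametric Additive Regression', arXiv:2602.10274.

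Newey, W.K. (1997), 'Convergence Rates and Asymptotic Normality for Series Estimators', *Journal of Econometrics*, 79, 147–168.

Rio, E. (2017), *Asymptotic Theory of Weakly Dependent Random Processes*, Berlin: Springer.

Stone, C.J. (1985), 'Additive Regression and Other Nonparametric Models', *Annals of Statistics*, 13, 689–705.

Wahl, M. (2014), 'Variable Selection in High-dimensional Additive Models Based on Norms of Projections', arXiv:1406.0052.

Yang, M., Xue, L., and Yang, L. (2016), 'Variable Selection for Additive Model via Cumulative Ratios of Empirical Strengths Total', *Journal of Nonparametric Statistics*, 28, 595–616.

## Appendix

### A.1. Technical lemmas

The letter $C$ denotes constants depending only on $p$ and the constants in (A1)–(A5). For a vector or matrix, $|\cdot|_1$ and $|\cdot|_2$ are the $\ell_1$ and $\ell_2$ norms of its list of entries. We use two classical facts.

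*Spline approximation* (de Boor 2001, Chapter XII). If $\varphi^{(p-1)}$ is $K$-Lipschitz on $[0,1]$ and all knot intervals have length at most $\delta$, then some $g\in\mathbb G_l$ satisfies $\|\varphi-g\|_\infty\le C_pK\delta^p$, where $C_p$ depends only on $p$. YXY cite the same fact.

*Covariance inequality* (Davydov 1968). If $U$ is determined by times $t\le0$, $V$ is determined by times $t\ge j$, and $\mathsf E|U|^\gamma,\mathsf E|V|^\gamma\le B^\gamma$, then
$$
|\mathsf{Cov}(U,V)|\le\frac{4\gamma}{\gamma-2}\,B^2\alpha(j)^{1-2/\gamma}. \tag{5}
$$
To check this, scale to $B=1$ and use Hoeffding's identity $\mathsf{Cov}(U,V)=\iint\mathsf{Cov}(1_{U>u},1_{V>v})\,du\,dv$. By mixing and Markov's inequality, the integrand has absolute value at most $\min\{\alpha(j),w^{-\gamma}\}$, where $w=\max(|u|,|v|)$. Evaluating $\int_0^\infty8w\min\{\alpha(j),w^{-\gamma}\}\,dw$ gives (5).

**Lemma A.1** *Assume* (A1). *Let $\mathbf Z_t=z(\mathbf X_t,Y_t)\in\mathbb R^k$, with $z$ non-random and $\mathsf E|\mathbf Z_t|_1^\gamma\le B^\gamma$. Then, with $C$ independent of $k$,*
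$$
\mathsf E\,|\mathsf E_n\mathbf Z-\mathsf E\mathbf Z|_2^2\le CB^2/n .
$$

*Proof* Put $\mathbf D=\mathsf E_n\mathbf Z-\mathsf E\mathbf Z$. For each $\mathbf s\in\{-1,1\}^k$ we have $|\mathbf s^{\mathsf T}\mathbf Z_t|\le|\mathbf Z_t|_1$, so stationarity and (5) give
$$
\mathsf E(\mathbf s^{\mathsf T}\mathbf D)^2\le\frac2n\sum_{j\ge0}|\mathsf{Cov}(\mathbf s^{\mathsf T}\mathbf Z_0,\mathbf s^{\mathsf T}\mathbf Z_j)|\le\frac{CB^2}{n}\Big\{1+\sum_{j\ge1}\alpha(j)^{1-2/\gamma}\Big\}.
$$
The series is bounded by (A1), and the average of $(\mathbf s^{\mathsf T}\mathbf D)^2$ over all $\mathbf s$ equals $|\mathbf D|_2^2$. ∎

Every $h\in\mathbb G$ can be written as $h=h_1+\dots+h_d$ with $h_l\in\mathbb G_l$ and $\int_0^1h_l=0$ for $l\ge2$, by moving constants into $h_1$. These summands are orthogonal under Lebesgue measure, so
$$
\|h\|_L^2=\sum_{l=1}^d\|h_l\|_L^2. \tag{6}
$$

**Lemma A.2** *Assume* (A1)–(A3) *and* (A5). *There are an event $\Omega_n$ with $P(\Omega_n^c)\le Cd^2N^2/n$ and a random variable $W_n\ge0$ with $\mathsf EW_n^2\le CdN/n$ such that, on $\Omega_n$, every $h\in\mathbb G$ satisfies*
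$$
\|h\|_L\le C\|h\|_{2,n},\qquad \|h\|_*\le C\|h\|_L,\qquad |\mathsf E_n(\varepsilon h)|\le W_n\|h\|_L .
$$

*Proof* On each knot interval $I$ of coordinate $l$, take the Legendre polynomials of degree less than $p$, normalised in $L_2(I)$ and extended by zero. The intervals are taken disjoint. List these functions in a vector $\phi_l(x_l)$. Its entries are orthonormal in $L_2[0,1]$, and their span contains $\mathbb G_l$.

At a point of $I$, at most $p$ entries are non-zero, and each is bounded by $(2p/|I|)^{1/2}$. Since $|I|\ge1/\{c_2(N+1)\}$ by (A5),
$$
|\phi_l|_1\le C\sqrt N,\qquad |\phi_l\phi_{l'}^{\mathsf T}|_1=|\phi_l|_1|\phi_{l'}|_1\le CN .
$$
Stack $\phi_1,\dots,\phi_d$ into one vector $\Phi$, and set
$$
\Delta_n=|\mathsf E_n(\Phi\Phi^{\mathsf T})-\mathsf E(\Phi\Phi^{\mathsf T})|_2,\qquad W_n=|\mathsf E_n(\varepsilon\Phi)|_2 .
$$
Apply Lemma A.1 to each of the $d^2$ blocks $\phi_l\phi_{l'}^{\mathsf T}$, with $B=CN$. Apply it also to each of the $d$ blocks $\varepsilon\phi_l$, which by (A2) have mean zero and admit $B=C\sqrt N$. Summing over blocks yields
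$$
\mathsf E\Delta_n^2\le Cd^2N^2/n,\qquad \mathsf EW_n^2\le CdN/n .
$$
By Markov's inequality, $\Omega_n=\{\Delta_n\le1/(2M_1)\}$ satisfies the stated probability bound.

By (6), each $h\in\mathbb G$ has a representation $h=\theta^{\mathsf T}\Phi$ with $|\theta|_2=\|h\|_L$. The Cauchy–Schwarz inequality therefore gives
$$
|\mathsf E_n(\varepsilon h)|\le W_n\|h\|_L,\qquad \big|\|h\|_{2,n}^2-\|h\|_2^2\big|\le\Delta_n\|h\|_L^2 .
$$
Finally, $M_1^{-1}\|h\|_L^2\le\|h\|_2^2\le M_2\|h\|_L^2$ by (A3). On $\Omega_n$ it follows that $\|h\|_L^2\le2M_1\|h\|_{2,n}^2$ and $\|h\|_*^2\le(2M_2+1)\|h\|_L^2$. ∎

### A.2. Proof of Theorem 3.1

By (A4), (A5) and spline approximation, there are $g_l\in\mathbb G_l$, with $g_l=0$ for $l\notin S_0$, such that
$$
b_n:=\sum_{l=1}^d\|m_l-g_l\|_\infty\le Cd_0N^{-p}.
$$
Put $g=m_0+\sum_lg_l$ and $h=\hat m-g\in\mathbb G$. We work on $\Omega_n$, whose probability tends to one by (A6′). The normal equation $\mathsf E_n\{(Y-\hat m)h\}=0$ and Lemma A.2 give
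$$
\|h\|_{2,n}^2=\mathsf E_n(\varepsilon h)+\mathsf E_n\{(m-g)h\}\le(CW_n+b_n)\|h\|_{2,n}.
$$
Using the lemma again,
$$
\|h\|_L\le C(W_n+b_n),\qquad \|\hat m-m\|_*\le\|h\|_*+\sqrt2\,b_n\le C(W_n+b_n). \tag{7}
$$

Split $h$ as in (6), and let $e_l=h_l+g_l-m_l$. Additive decompositions on the cube are unique up to constants, so $\hat m_l$ and $h_l+g_l$ differ by a constant. Since $\mathsf E_n\hat m_l=0$,
$$
\hat m_l-m_l+\mathsf E_nm_l=e_l-\mathsf E_ne_l .
$$
Also $\|e_l-\mathsf E_ne_l\|_*\le\|e_l\|_*+\sqrt2\,|\mathsf E_ne_l|\le3\|e_l\|_*$. Lemma A.2 applied to each $h_l$, followed by (6) and (7), now gives
$$
\sum_{l=1}^d\|\hat m_l-m_l+\mathsf E_nm_l\|_*^2\le C\sum_{l=1}^d\|h_l\|_L^2+Cb_n^2\le C(W_n+b_n)^2 .
$$
As $W_n+b_n=\mathcal O_P(v_n)$, this proves (3). For bounded $m_l$, Lemma A.1 gives $\mathsf E_nm_l=\mathcal O_P(n^{-1/2})=\mathcal O_P(v_n)$, which proves the last assertion. ∎

### A.3. Proof of Theorem 4.1

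For $l\notin S_0$ we have $m_l=0$, so the bound on $\sum_{l\notin S_0}\hat\lambda_l$ is contained in (3). For each of the $d_0$ indices $l\in S_0$, Theorem 3.1 and Lemma A.1 give, respectively,
$$
\hat\lambda_l^{1/2}=\|m_l\|_{2,n}+\mathcal O_P(v_n),\qquad \|m_l\|_{2,n}^2=\lambda_l+\mathcal O_P(n^{-1/2}).
$$
Here $\|m_l\|_{2,n}$ is bounded and $n^{-1/2}\le v_n\to0$. Squaring the first relation yields $\hat\lambda_l=\lambda_l+\mathcal O_P(v_n)$. ∎

### A.4. Proof of Theorem 4.2

Choose a constant $\Lambda$ with $\sum_l\lambda_l\le\Lambda$ for all $n$. By Theorem 4.1, (A7) and (A8′), with probability tending to one,
$$
\min_{l\in S_0}\hat\lambda_l\ge\frac{c_3}2,\qquad \sum_{l\in S_0}\hat\lambda_l\le2\Lambda,\qquad \max_{l\notin S_0}\hat\lambda_l\le\frac{c_3a_n}2 .
$$
For large $n$ we have $a_n<c_3/(4\Lambda)<1$. On the event above it follows that $\{q_1,\dots,q_{d_0}\}=S_0$ and
$$
\hat r_{d_0}\ge\frac{c_3}{4\Lambda}>a_n,\qquad \hat r_j\le\frac{c_3a_n/2}{c_3/2}=a_n\quad\text{for all }j>d_0 .
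$$
Hence $\hat d_0=d_0$ and $\hat S=S_0$. ∎
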